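# Full Abstraction for the Sentences of Reflective Grounded Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflective grounded arithmetic (RGA) classifies sentences as true, false or ungrounded. Its universal quantifier runs a proof search, however, and a proof can tell two ungrounded sentences apart. This paper determines when two sentences are interchangeable in every RGA context. A *sentence* here is $\bot$ or a closed equation, negation, disjunction or quantification, with arbitrary recursive terms inside. A *ground* for a sentence is a $\Sigma_1$ sentence that entails it in RGA. Two sentences are interchangeable exactly when they have the same grounds and their negations have the same grounds. Every disjoint pair of recursively enumerable ideals of $\Sigma_1$ sentences arises from a sentence in this way, and interchangeability is $\Pi^0_2$-complete. The Liar and the Truthteller are interchangeable with $\bot$, and RGA's consistency sentence is interchangeable with a contradiction. Replacing $\bot$ by any term, without capturing variables, preserves values, which answers a question of Ford. Under binders the quantifier can detect space leaks, so that a $\beta$-expansion of a theorem can be interchangeable with the Liar.

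## 1 Introduction

A truth-value gap is usually pictured as a third value. The picture assumes that all gaps behave alike: once a sentence is known to lack a value, nothing else about it matters to a larger sentence containing it.

Ford's *reflective grounded arithmetic*, or RGA [5], does not fit this picture. A universal statement of RGA is true when the system proves its schematic instance. Let $\mathrm{Prf}(x)$ say that $x$ codes an RGA proof of $0=1$, and put $\mathrm{Inc}\equiv\exists x.\,\mathrm{Prf}(x)$ and $\mathrm{Con}\equiv\neg\mathrm{Inc}$. Neither $\mathrm{Inc}$ nor the divergent term $\bot$ has a value. Yet

$$\forall x.\;\neg\mathrm{Prf}(x)\lor z$$

is true with $\mathrm{Inc}$ for $z$. With $\bot$ for $z$ it entails $\mathrm{Con}$, and is not true.

So how many truth values does RGA really have? That is, when can one sentence replace another in every context without changing what is true? Contexts are untyped programs, which may copy a sentence, pass it through unrestricted recursion, and place it under any number of proof searches. This paper shows that contexts like the one displayed already make every possible distinction, and it identifies the resulting truth values.

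The main results are as follows.

- **A context lemma.** A sentence $a$ can be replaced by $b$ in every true statement exactly when each $\Sigma_1$ hypothesis that proves $a$ proves $b$, and each one that refutes $a$ refutes $b$ (Theorem 4.1).

- **The truth values.** Sentences modulo interchangeability are exactly the disjoint pairs of recursively enumerable (r.e.) ideals in RGA's lattice of $\Sigma_1$ sentences (Theorem 6.1). Interchangeability is $\Pi^0_2$-complete (Theorem 6.2).

- **Monotonicity.** If $p(\bot)$ has a value, then $p(b)$ has the same value for every term $b$, where substitution avoids capture (Corollary 4.3).

- **Limit: space leaks.** A $\beta$-redex can be contracted in any context that binds none of its free variables (Theorem 4.2). Without that restriction, both $\beta$-invariance and monotonicity fail (Corollary 5.2).

- **The familiar gaps.** No context separates the Liar, the Truthteller and $\bot$. No context separates $\mathrm{Con}$ from $\mathrm{Con}\land\neg\mathrm{Con}$ (Theorems 6.3 and 6.4).

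These results rest on one analysis of proofs. From a proof we extract a $\Sigma_1$ *table* of the evaluations on which it relies. The terms in the table have bounded size, counting each number as one symbol, and RGA can reason by induction over the table.

**Relation to other papers.** Ford [5] proves that subterms with equal numerical values can be exchanged, and observes that the quantifier is not extensional. He asks whether a formula true at $\bot$ stays true at every numeral [5, §10]. He also leaves unproved that a formula true under every assignment is true as an open term [5, §3]. Corollary 4.3 settles both points. Unlike those of [5], the proofs below are not machine-checked.

Section 2 gives the background, and Section 3 introduces tables. Section 4 proves the context lemma, Section 5 treats space leaks, and Section 6 determines the truth values. Section 7 discusses related work and Section 8 concludes. Two appendices prove the theorems of Section 3.

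## 2 Background

### 2.1 Reflective Grounded Arithmetic

The terms of RGA are

$$t::=v\mid\bot\mid 0\mid \mathbf St\mid t=t\mid\neg t\mid t\lor t\mid\lambda v.t\mid t\,t\mid\mathcal R\mid\mathcal A .$$

All terms are well-formed and taken up to renaming of bound variables. If $p(z)$ is a term, $p(a)$ is the result of capture-avoiding substitution. The numeral of $k$ is $\bar k$. The check $t\ \mathsf N$ abbreviates $t=t$, and $\forall x.b$ abbreviates $\mathcal A(\lambda x.b)$. The operators $\ne$, $\land$ and $\exists$ are defined through negation in the classical way. The *head steps*, with $\vec w$ a possibly empty list of arguments, are

$$(\lambda v.s(v))\,u\,\vec w\leadsto s(u)\,\vec w,\qquad \mathcal R\,g\,h\,0\,\vec w\leadsto g\,\vec w,\qquad \mathcal R\,g\,h\,\overline{k+1}\,\vec w\leadsto h\,\bar k\,(\mathcal R\,g\,h\,\bar k)\,\vec w .$$

RGA derives judgments $\Gamma\vdash c$. It has hypothesis, weakening, cut, and substitution of terms for free variables. Its other rules, each allowing side hypotheses, are these.

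- *Logic.* $a\dashv\vdash a=1$; $\neg a\dashv\vdash a=0$; $a\dashv\vdash\neg\neg a$; $a,\neg a\vdash c$; and the usual rules for $\lor$. Also, $\neg(a\lor b)$ is interderivable with the pair $\neg a,\neg b$.
- *Equality.* Both $=$ and $\ne$ are symmetric. *Substitutivity* is $a=b,\ p(a)\vdash p(b)$. The formula $a=b\lor a\ne b$ is interderivable with the pair $a\ \mathsf N,\ b\ \mathsf N$.
- *Numbers.* $\vdash0\ \mathsf N$; $a\ \mathsf N\dashv\vdash\mathbf Sa\ \mathsf N$; $a\ \mathsf N\vdash\mathbf Sa\ne0$; $a\ne b\dashv\vdash\mathbf Sa\ne\mathbf Sb$; $\mathbf Sa=\mathbf Sb\vdash a=b$; $\bot\ \mathsf N\vdash c$. *Induction* infers $c(a)$ from $c(0)$, from $x\ \mathsf N,c(x)\vdash c(\mathbf Sx)$ with $x$ fresh, and from $a\ \mathsf N$.
- *Conversion.* If $c\leadsto c'$, then $c\dashv\vdash c'$, $\neg c\vdash\neg c'$, and $c'\ \mathsf N\vdash c=c'$.
- *Unfolding.* $m\ \mathsf N,\ h\,m\,(\mathcal Rghm)\ \mathsf N\vdash\mathcal Rgh(\mathbf Sm)=h\,m\,(\mathcal Rghm)$.
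- *Quantifier.* From $x\ \mathsf N\vdash fx$ with $x$ fresh, infer $\mathcal Af$. Further, $\mathcal Af,\ a\ \mathsf N\vdash fa$ and $\neg(fa),\ a\ \mathsf N\vdash\neg\mathcal Af$. From $\neg\mathcal Af$ and $x\ \mathsf N,\neg(fx)\vdash c$ with $x$ fresh, infer $c$.

We use two theorems of [5, §4]. RGA is consistent. And an open or closed term $c$ evaluates to $r$ exactly when $\vdash c=\bar r$, so $c$ is grounded-true exactly when $\vdash c$.

Put $\mathit{fix}(f)\equiv(\lambda x.f(xx))(\lambda x.f(xx))$ and $\mathrm{id}\equiv\lambda v.v$. The Liar is $L\equiv\mathit{fix}(\lambda v.\neg v)$ and the Truthteller is $T\equiv\mathit{fix}(\mathrm{id})$.

**Definition 2.1.** Write $a\lesssim b$ if $\vdash p(a)$ implies $\vdash p(b)$ for every term $p(z)$. The terms are *interchangeable*, $a\cong b$, if $a\lesssim b$ and $b\lesssim a$. A *formula* of RGA is a term of the form $\bot$, $t=u$, $\neg t$, $t\lor u$ or $\mathcal Au$, with $t,u$ arbitrary. A *sentence* is a closed formula.

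For closed terms, $\lesssim$ is the usual contextual preorder. Any term $t$ can be asserted as a formula, namely $\neg\neg t$.

### 2.2 Positive Arithmetic

A free variable $x$ is *numeric* if it carries the hypothesis $x\ \mathsf N$, which we leave implicit. Other free variables are *parameters*.

Consider first-order arithmetic with symbols for all primitive recursive functions and with extra predicate letters. Its *positive formulas* are built from equations, inequations and predicate letters by $\land,\lor,\exists,\forall$. A *$\Sigma$ formula* is a positive formula without $\forall$ or predicate letters.

The system $\mathsf P$ derives sequents of positive formulas. It has the intuitionistic rules for these connectives and for equality, explosion from $0=1$, and the induction rule with side hypotheses. Its axioms are all sequents of $\Sigma$ formulas provable in $I\Sigma_1$.

**Lemma 2.2** (positive arithmetic in RGA). *RGA interprets $\mathsf P$, with arbitrary RGA terms in place of the predicate letters. For each positive $\varphi(X,\vec x)$, with its other letters so replaced, there is a term $Y(\vec x)$ with $Y(\vec x)\dashv\vdash\varphi(Y,\vec x)$.*

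*Proof.* Translate composition of functions by substitution, and primitive recursion by
$$f(\vec x,y)\equiv\mathcal R\;g(\vec x)\;(\lambda k.\lambda r.\,h(\vec x,k,r))\;y .$$
Totality and the defining equations follow by conversion, unfolding and induction. The logical rules follow by expanding abbreviations.

Quantifier-free formulas are then provably decided, so RGA contains quantifier-free PRA. By Parsons' theorem [13], if $I\Sigma_1$ proves $\exists y\,\theta(\vec x,y)$ with $\theta$ quantifier-free, then PRA proves $\theta(\vec x,g(\vec x))$ for some primitive recursive $g$. This gives the axioms.

Finally, $Y(\vec x)\equiv\mathit{fix}(\lambda X.\lambda\vec x.\varphi)\,\vec x$ head-reduces to $\varphi(Y,\vec x)$. ∎

When a $\Sigma$ formula $\sigma$ is negated or used as an antecedent, we take it in the equivalent form $\exists w.\,f(w)=0$. Put $\sigma\Rightarrow c\;\equiv\;\forall w.\,f(w)\ne0\lor c$. Because the matrix is decided,

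$$\Gamma,\sigma\vdash c\ \text{ iff }\ \Gamma\vdash\sigma\Rightarrow c,\qquad\qquad\Gamma,\sigma\vdash0=1\ \text{ iff }\ \Gamma\vdash\neg\sigma.\tag{1}$$

In particular, induction motives may have $\Sigma$ antecedents.

**Definition 2.3.** A *ground* for a term $a$ with numeric variables $\vec x$ is a $\Sigma$ formula $\sigma(\vec x)$ such that $\sigma\vdash a$ in RGA. The set of grounds is $|a|$.

Modulo interderivability in RGA, the $\Sigma$ formulas in $\vec x$ form a distributive lattice, and $|a|$ is an r.e. ideal in it. We write $\mathbb L$ for the lattice of $\Sigma$ sentences, $I+J$ for the join of two ideals, and $\mathbf 0$ for the ideal of refutable formulas.

## 3 Bounded Evaluation

A proof mentions finitely many terms. This section turns that fact into a bound on the terms needed to evaluate its conclusion instance by instance.

### 3.1 Configurations and Clauses

Fix a finite set of parameters, and add a constant $[n]$, called a *literal*, for each number $n$. A *configuration* is a term of this language whose free variables are among the parameters. Its *size* is the number of nodes in its syntax tree, each literal counting as one node. Its *shape* is obtained by replacing the literal occurrences by distinct numeric variables. Conversely, $\langle c\rangle$ is the configuration obtained from a term $c$ by putting $[x]$ for each numeric variable $x$.

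The following *clauses* derive claims $t\Downarrow n$ about configurations.

| Premises | Conclusion |
|---|---|
| none | $[n]\Downarrow n$ and $0\Downarrow0$ |
| $t\Downarrow n$ | $\mathbf St\Downarrow n+1$ |
| $t\Downarrow m$ and $u\Downarrow n$ | $(t=u)\Downarrow1$ if $m=n$, otherwise $(t=u)\Downarrow0$ |
| $t\Downarrow i$, with $i\le1$ | $\neg t\Downarrow1-i$ |
| $t\Downarrow1$ or $u\Downarrow1$ | $t\lor u\Downarrow1$ |
| $t\Downarrow0$ and $u\Downarrow0$ | $t\lor u\Downarrow0$ |
| $u[k]\Downarrow1$ for all $k$ | $\mathcal Au\Downarrow1$ |
| $u[k]\Downarrow0$ for some $k$ | $\mathcal Au\Downarrow0$ |
| $s(u)\,\vec w\Downarrow n$ | $(\lambda v.s(v))\,u\,\vec w\Downarrow n$ |
| $t\Downarrow0$ and $g\,\vec w\Downarrow n$ | $\mathcal Rght\,\vec w\Downarrow n$ |
| $t\Downarrow k+1$ and $h[k](\mathcal Rgh[k])\,\vec w\Downarrow n$, with $\vec w$ empty or $k<K$ | $\mathcal Rght\,\vec w\Downarrow n$ |

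Here $K$ is a fixed number. The last side condition reflects the fact that RGA's unfolding rule allows no further arguments.

A *site* of a configuration is an occurrence of a proper subterm that contains no variable bound outside it. For a predicate $X(t,n)$, write $t\sim_Xt'$ if $t'$ arises from $t$ by replacing zero or more disjoint sites $s$ by configurations $s'$ with $\exists m.\,X(s,m)\land X(s',m)$. Define

> $\Phi_K(X)(t,n)$: for some $t'$ with $t\sim_Xt'$, both of size at most $K$, a clause concludes $t'\Downarrow n$ from premises in $X$.

Code a configuration by its shape and its list of literals. Only finitely many shapes have size at most $K$. Hence $\Phi_K(X)$ is a positive formula, and case distinctions on shapes, sites and clauses are finite disjunctions.

Finiteness also lets RGA read a code as a term. For a term $q(z)$ and a fixed size bound, put

$$q(t^\circ)\;\equiv\;\bigvee_{\text{shapes }s}\exists\vec x.\;t=\langle s(\vec x)\rangle\land q(s(\vec x)).$$

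Under the hypothesis $t=\langle c\rangle$, this is interderivable with $q(c)$. Let $V(t,n)$ be $t^\circ=n$, with size bound $K$.

**Lemma 3.1** (reading). *RGA derives*

1. $V(t,m),\ V(t,n)\vdash m=n$;
2. $t\sim_Vt',\ q(t'^\circ)\vdash q(t^\circ)$;
3. $\Phi_K(V)(t,n)\vdash V(t,n)$.

*Proof.* Distinguish cases on shapes. Parts 1 and 2 are instances of substitutivity. Given part 2, it remains to check that the clauses preserve $V$.

The first eight rows follow from the rules for numbers, equality, logic and the quantifier. The next row is conversion. For the recursor at $0$, or at $k+1$ with $k<K$, distinguish the finitely many values of $k$, substitute numerals, and convert. For arbitrary $k$ and empty $\vec w$, use unfolding. ∎

### 3.2 Tables

Let $\mathsf B_K$ be $\mathsf P$ with one predicate letter $X$ and the further axioms

$$X(t,n)\dashv\vdash\Phi_K(X)(t,n),\qquad X(t,m),\,X(t,n)\vdash m=n .$$

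**Theorem 3.2** (bounded soundness). *If $\sigma$ is a $\Sigma$ formula and $\sigma\vdash c$ in RGA, then $\mathsf B_K$ derives $\sigma\vdash X(\langle c\rangle,1)$ for all sufficiently large $K$.*

Appendix A gives the proof. The axioms of $\mathsf B_K$ do not say that $X$ is a least fixed point. The next theorem recovers an induction principle all the same.

**Definition 3.3.** A *$K$-table* is a $\Sigma$ formula $W(t,n)$ with the following properties in RGA.

- (T1) $W(t,n)\vdash\Phi_K(W)(t,n)$.
- (T2) For every term $Q(t,n)$, if $W(t,n),\ \Phi_K(W\land Q)(t,n)\vdash Q(t,n)$, then $W(t,n)\vdash Q(t,n)$.

By (T2) and Lemma 3.1, a table also satisfies

- (T3) $W(t,n)\vdash V(t,n)$.

**Theorem 3.4** (table extraction). *If $\sigma$ is a $\Sigma$ formula and $\mathsf B_K$ derives $\sigma\vdash\varphi(X)$, then $\sigma\vdash\varphi(W)$ in RGA for some $K$-table $W$.*

Appendix B gives the proof. Together with (T3), the two theorems say that $\sigma\vdash c$ exactly when $\sigma\vdash W(\langle c\rangle,1)$ for some table $W$.

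Call a shape *dead* if it head-reduces to $\bot$, to $\mathcal A$, to an abstraction, or to $\mathcal R$ with at most two arguments.

**Lemma 3.5** (dead shapes). *If $W$ is a $K$-table and $s$ is dead, then $W(\langle s\rangle,n)\vdash0=1$.*

*Proof.* Let $K'\ge K$ bound the sizes in the reduction, and take $V$ with bound $K'$. Choose $Y\dashv\vdash\Phi_{K'}(Y)\land V$ by Lemma 2.2. Since $\Phi_{K'}(Y)\vdash\Phi_{K'}(V)\vdash V$, the term $Y$ satisfies the axioms of $\mathsf B_{K'}$. By (T2), $W\vdash Y$. Lemmas A.2 and A.3 refute $Y(\langle s\rangle,n)$. ∎

So $\sim_W$ never replaces a site of dead shape.

## 4 Interchangeability

### 4.1 The Context Lemma

In this subsection all free variables of the compared terms are parameters.

**Theorem 4.1** (context lemma). *Let $a$ be a formula and $b$ any term. Then $a\lesssim b$ if and only if $|a|\subseteq|b|$ and $|\neg a|\subseteq|\neg b|$.*

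**Theorem 4.2** ($\beta$ without capture). $(\lambda v.s(v))\,u\cong s(u)$.

The two proofs share everything but their last step.

*Proof.* Necessity in Theorem 4.1 follows from (1), using the contexts $\sigma\Rightarrow z$ and $\sigma\Rightarrow\neg z$.

For the rest, let $a,b$ be any terms and suppose $\vdash p(a)$, with $z$ not free in $a$ or $b$. Take a $K$-table $W$ with $\vdash W(\langle p(a)\rangle,1)$, where $K$ is at least the size of $a$. We reason inside RGA.

A *variant* is a configuration joined to $a$ by a finite $\sim_W$-chain of configurations of size at most $K$. Being a variant is a $\Sigma$ property. Induction on the length of the chain, with (T3) and Lemma 3.1, gives

$$\text{“$t$ is a variant”},\ q(t^\circ)\vdash q(a).\tag{2}$$

Now allow $z$ as an extra parameter, called the *mark*. A marked configuration $u$ *covers* $t$ if $t$ arises from $u$ by filling each occurrence of $z$ with some variant. This too is a $\Sigma$ property, and $u$ is no larger than $t$.

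Let $V_b$ be the predicate $V$ for marked configurations, with $b$ substituted for $z$. It satisfies Lemma 3.1 by the substitution rule. Put

$$Q(t,n)\;\equiv\;\forall u.\;(u\text{ covers }t)\Rightarrow V_b(u,n).$$

Since $p(z)$ covers $p(a)$, the conclusion $\vdash p(b)$ will follow from $W\vdash Q$. We use (T2). Assume that $W(t,n)$, that $t\sim_{W\land Q}t'$, and that a clause concludes $t'\Downarrow n$ from premises in $W\land Q$. Let $u$ cover $t$. We must derive $V_b(u,n)$.

*Step 1: moving the marks to $t'$.* Consider a replaced site $s$ of $t$, with replacement $s'$ and common value $m$.

If $s$ lies strictly inside a variant that fills a mark, leave $u$ unchanged there. The altered filling is again a variant.

Otherwise $u$ has a subterm $u_0$ at the position of $s$, and $u_0$ covers $s$. Then $Q(s,m)$ gives $V_b(u_0,m)$. Since $s'$ covers itself, $Q(s',m)$ gives $V_b(s',m)$. Replace $u_0$ by $s'$.

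This produces a cover $u'$ of $t'$ with $u\sim_{V_b}u'$. It suffices to derive $V_b(u',n)$.

*Step 2: $u'$ is not of the form $z\,\vec w$.* Then $u'$ has the same outer constructor as $t'$. If they are applications, they also have the same kind of head and the same number of arguments. So the clause used for $t'$ applies to $u'$.

Its premises for $u'$ cover the corresponding premises for $t'$. In the $\beta$ clause this holds because the bound variable does not occur in any variant. By $Q$, all these premises lie in $V_b$, and Lemma 3.1 gives $V_b(u',n)$.

*Step 3: $u'=z\,\vec w$.* Then $t'=a'\vec w'$, where $a'$ is a variant and $\vec w$ covers $\vec w'$. Only this step depends on $a$ and $b$.

For Theorem 4.1, a variant of a formula is a formula, because the root is preserved and $\mathcal A$ is dead. No clause gives a value to a formula applied to arguments. So $\vec w$ is empty, $n\le1$, and $u=u'=z$. Thus $t$ is a variant, and the $\Sigma$ sentence

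$$\sigma_i\;\equiv\;\exists t.\;\text{“$t$ is a variant”}\land W(t,i)$$

holds for $i=n$. By (T3) and (2), $\sigma_1\in|a|$ and $\sigma_0\in|\neg a|$. The hypothesis of the theorem gives $\sigma_1\vdash b$ and $\sigma_0\vdash\neg b$. Hence $b=n$, which is $V_b(z,n)$.

For Theorem 4.2, fix the shapes of $\vec w$, and let $\vec w_b$ be their readings with $b$ for $z$. We need $b\,\vec w_b=n$.

Suppose first that $b$ is the redex and $a$ its contractum. Step 2 applies to the cover $a'\vec w$ of $t'$. With (2) it gives $a\,\vec w_b=n$, and conversion gives $b\,\vec w_b=n$.

Suppose instead that $a$ is the redex and $b$ its contractum. Abstractions are dead, so every variant is a $\beta$-redex, and a link of the chain changes only its body and argument. The contracta of adjacent variants therefore differ by subterms of equal value. Induction along the chain shows that the contractum $b'$ of $a'$ satisfies $q(b'^\circ)\vdash q(b)$, where readings have size bound $K^2$. The clause for $t'$ is the $\beta$ clause, and $b'\vec w$ covers its premise. So $Q$ gives $V_b(b'\vec w,n)$, whence $b\,\vec w_b=n$. ∎

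### 4.2 Monotonicity

**Corollary 4.3** (monotonicity). *For every term $b$, $\bot\lesssim b$. If $p(\bot)$ evaluates to $r$, then so does $p(b)$. For an open term $c$ the following are equivalent:*

1. *$c$ is grounded-true as an open term;*
2. *$c$ is grounded-true whenever its free variables are replaced by numerals or $\bot$;*
3. *$c$ is grounded-true when all its free variables are replaced by $\bot$.*

*Proof.* Both $\bot$ and $\neg\bot$ entail $\bot\ \mathsf N$, so $|\bot|=|\neg\bot|=\mathbf 0$. Theorem 4.1 gives $\bot\lesssim b$. For values, use the context $p(z)=\bar r$.

Condition 1 implies 2 by substitution, and 2 implies 3. To get 1 from 3, restore the variables one at a time, using $\bot\lesssim v$ for each variable $v$. ∎

### 4.3 Grounds Are Compositional

**Theorem 4.4** (grounds of compounds). *For terms $a,b$ with numeric variables:*

1. $|\neg\neg a|=|a|$, $\quad|a\lor b|=|a|+|b|$, $\quad|\neg(a\lor b)|=|\neg a|\cap|\neg b|$;
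2. *if $y$ is not free in $\sigma$, then $\sigma\in|\forall y.a|$ iff $\sigma\in|a|$;*
3. *$\sigma\in|\neg\forall y.a|$ iff $\sigma\vdash\exists y.\tau$ for some $\tau\in|\neg a|$.*

*Proof.* Only two inclusions are not immediate from the rules.

If $\sigma\vdash a\lor b$, then by Theorem 3.2 and Lemma A.2, some $\mathsf B_K$ derives $\sigma\vdash X(\langle a\rangle,1)\lor X(\langle b\rangle,1)$. Theorem 3.4 replaces $X$ by a table. By (T3), the two disjuncts are then grounds for $a$ and for $b$.

If $\sigma\vdash\neg\forall y.a$, then Lemmas A.2 and A.3 likewise give $\sigma\vdash\exists y.\,X(\langle a\rangle,0)$. Pass to a table $W$ and take $\tau\equiv W(\langle a\rangle,0)$. ∎

It follows that $|a\land b|=|a|\cap|b|$, and that every ground for $\exists y.a$ entails $\exists y.\tau$ for some $\tau\in|a|$.

## 5 Limits: Space Leaks

The restriction to capture-avoiding substitution is necessary. For $w$ one of the three terms $\bot$, $y$ and $\mathrm{id}\,y$, put

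$$d_w\equiv\lambda s.\lambda y.\lambda n.\lambda u.\;\mathcal R\,n\,(s\,s\,w)\,n,\qquad\ell_w(x)\equiv\mathcal R\,x\,(d_w\,d_w\,\bot)\,x .$$

The loop $\ell_w(x)$ counts down from $x$ and returns $0$. It carries an argument $y$ that it never evaluates. When $w$ is $\mathrm{id}\,y$, that argument grows in each round.

**Theorem 5.1** (the leak).

1. *For $w\equiv\bot$ and for $w\equiv y$, $\ \vdash\forall x.\,\ell_w(x)=0$.*
2. *For $w\equiv\mathrm{id}\,y$, $\ \vdash\ell_w(\bar n)=0$ for every $n$. But every ground $\sigma(x)$ for $\ell_w(x)\ \mathsf N$ satisfies $\sigma(x)\vdash x<\bar K$ for some $K$.*

*Proof.* (1) Put $H\equiv d_wd_w\bot$. For every $g$, the term $H\,x\,g$ head-reduces to $\ell_w(x)$. So $\ell_w(x)=0$ gives $H\,x\,(\mathcal R(\mathbf Sx)Hx)=0$, and unfolding gives $\ell_w(\mathbf Sx)=0$. Also $\ell_w(0)\leadsto0$. Apply induction.

(2) Write $d$ for $d_w$. Put $c_0\equiv\bot$, $c_{j+1}\equiv\mathrm{id}\,c_j$ and $H_j\equiv d\,d\,c_j$. The term $\mathcal R\,\overline{n+1}\,H_j\,\overline{n+1}$ head-reduces to $\mathcal R\,\bar n\,H_{j+1}\,\bar n$. This gives the numeral instances.

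Given $\sigma$, Theorems 3.2 and 3.4 with Lemma A.2 provide a $K$-table $W$ such that $\sigma(x)\vdash\exists r.\,W(\langle\ell_w(x)\rangle,r)$. Call a configuration *listed* if it has a value in $W$. Consider the following forms, where $g,g'$ are arbitrary configurations, $V(m,i+1)$ and $V(m',i)$:

$$\begin{array}{ll}
(\mathrm a)&\mathcal R\,g\,H_j\,m\\
(\mathrm b)&H_j\,m'\,g\\
(\mathrm c)&(\lambda y.\lambda n.\lambda u.\,\mathcal R\,n\,(d\,d\,(\mathrm{id}\,y))\,n)\;c_j\;m'\;g\\
(\mathrm d)&(\lambda n.\lambda u.\,\mathcal R\,n\,H_{j+1}\,n)\;m'\;g\\
(\mathrm e)&(\lambda u.\,\mathcal R\,g'\,H_{j+1}\,m')\;g\\
(\mathrm f)&\mathcal R\,g'\,H_{j+1}\,m' .
\end{array}$$

We claim that if one of the forms (a)–(e) is listed, then so is the next.

Apart from the body of the abstraction in (e), every site not contained in $g,g',m,m'$ is dead. It is an abstraction, a partial application of $\mathcal R$, some $c_k$, or a term that head-reduces to an abstraction.

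Apply (T1). If the body in (e) is replaced, it is itself listed and has form (f). Otherwise the replacements preserve the form, by Lemma 3.5, (T3) and Lemma 3.1. In (b)–(e) only the $\beta$ clause can then apply, and its premise has the next form. In (a), uniqueness of values forces the successor clause with $k=i$, which has a premise of form (b). This proves the claim.

Form (f) is form (a) with $j$ increased and the counter decreased. So $K$ rounds of this argument show that $\sigma(x)$ and $x\ge\bar K$ entail the listing of a configuration containing $c_K$. Its size exceeds $K$, contradicting (T1). ∎

Put $\mathrm{Std}(x)\equiv(\ell_{\mathrm{id}\,y}(x)=0)$. By the theorem, $|\mathrm{Std}(x)|$ is the ideal generated by the equations $x=\bar n$. In this sense the leaking loop says that $x$ is a standard number.

**Corollary 5.2.** *The sentence $\forall x.\,\mathrm{Std}(x)$ is interchangeable with $\bot$. Yet it $\beta$-reduces to a theorem. It also arises from a theorem by replacing occurrences of $\bot$, under a binder, with $\mathrm{id}\,y$.*

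*Proof.* A ground for the sentence entails $x<\bar K$ with $x$ fresh, so it is refutable. A ground for its negation entails $\exists x.\tau$ with $\tau\vdash\neg\mathrm{Std}(x)$, by Theorem 4.4. Then $\tau\vdash\ell_{\mathrm{id}\,y}(x)\ \mathsf N$, so $\tau$ bounds $x$, and hence $\tau\vdash\mathrm{Std}(x)$. Thus $\tau$ is refutable too. Apply Theorem 4.1. The two theorems are those of Theorem 5.1(1). ∎

The side condition in the last clause of Section 3.1 has a similar effect. It answers negatively the question in [5, §10] whether every System T term of type $\iota\to\iota$ has a quantified totality theorem.

**Proposition 5.3.** *Let $g\equiv\lambda y.0$ and $h\equiv\lambda k.\lambda r.\lambda y.0$. The System T term $F\equiv\lambda x.\,\mathcal R\,g\,h\,x\,0$ computes the zero function, but $\nvdash\forall x.\,(Fx)\ \mathsf N$.*

*Proof.* Otherwise Theorems 3.2 and 3.4, with Lemmas A.2 and A.3, give a $K$-table that provably lists $\mathcal Rgh[x]\,0$ for every $x$.

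The site $\mathcal Rgh[x]$ is not listed. Indeed, (T1) could replace only its zeros and its literal, and either recursor clause would then have a dead premise. The shorter prefixes are dead as well. So (T1) must use a recursor clause with $\vec w$ nonempty. This gives $\vdash x\le\bar K$, against consistency. ∎

## 6 The Truth Values

### 6.1 Full Abstraction and Definability

Let $\mathbb D$ be the set of pairs $(I,J)$ of r.e. ideals of $\mathbb L$ that are *disjoint*, meaning $I\cap J=\mathbf 0$. Order it by componentwise inclusion, and put

$$\neg(I,J)=(J,I),\qquad(I,J)\lor(I',J')=(I+I',\,J\cap J').$$

**Theorem 6.1** (full abstraction and definability). *The map $a\mapsto(|a|,|\neg a|)$ induces a bijection from sentences modulo $\cong$ onto $\mathbb D$. It preserves $\neg$ and $\lor$, and identifies $\lesssim$ with the order of $\mathbb D$.*

*Proof.* The ideals $|a|$ and $|\neg a|$ are disjoint by explosion. Theorems 4.1 and 4.4 give everything except surjectivity.

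Given $(I,J)$, take primitive recursive enumerations $\sigma_0,\sigma_1,\dots$ of $I$ and $\tau_0,\tau_1,\dots$ of $J$. The $\Sigma_1$ truth predicate of $I\Sigma_1$ supplies $\Sigma$ formulas with $\sigma(\bar n)\dashv\vdash\sigma_n$ and $\tau(\bar n)\dashv\vdash\tau_n$. Put

$$\alpha\equiv\exists i.\,\mathrm{Std}(i)\land\sigma(i),\qquad\beta\equiv\exists i.\,\mathrm{Std}(i)\land\tau(i),\qquad\gamma\equiv\exists i.\,\sigma(i)\land\forall j.\,(i\le j\lor\neg\tau(j)).$$

Each $\sigma_n$ entails $\alpha$. Conversely, by Theorems 4.4 and 5.1, a ground for $\alpha$ entails $\sigma_0\lor\dots\lor\sigma_K$ for some $K$. So $|\alpha|=I$, and likewise $|\beta|=J$.

By disjointness and (1), $\sigma_n\vdash\neg\tau(\bar k)$ and $\tau_n\vdash\neg\sigma(\bar k)$ for all $n$ and $k$. Hence $\sigma_n\vdash\gamma$, with witness $i=n$. Also $\tau_n\vdash\neg\gamma$: for $i\le n$ the first conjunct is refuted, and for $i>n$ the second is refuted at $j=n$. Thus $I\subseteq|\gamma|$ and $J\subseteq|\neg\gamma|$.

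Take $a\equiv(\alpha\land\gamma)\lor(\neg\beta\land\bot)$. Theorem 4.4 gives

$$|a|=(I\cap|\gamma|)+\mathbf 0=I,\qquad|\neg a|=(|\neg\alpha|+|\neg\gamma|)\cap(J+\mathbf 0)=J.\qquad∎$$

By Stone duality, ideals of $\mathbb L$ are open subsets of its prime spectrum. A truth value is therefore a continuous partial map from that space to $\{0,1\}$, and the connectives act pointwise by the strong Kleene tables. True and false are the two constant total maps. Every other element of $\mathbb D$ is a different way of being ungrounded.

**Theorem 6.2** (complexity). *The relation $\cong$ is $\Pi^0_2$-complete, and so is the set of sentences interchangeable with $\bot$. The set $\mathbb D$ is infinite.*

*Proof.* Definition 2.1 is $\Pi^0_2$. For hardness, let $E=\{e:\forall i\,\exists j\,f(e,i,j)=0\}$ with $f$ primitive recursive. Following Shepherdson [15], choose effectively a $\Sigma$ sentence $\rho=\rho_{e,i}$ that is equivalent in $I\Sigma_1$ to

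> some $c$ codes an RGA derivation of $\rho\vdash0=1$, and $f(e,i,j)\ne0$ for all $j\le c$.

If $\rho$ were refutable and no $j$ had $f(e,i,j)=0$, then $\rho$ would be true and hence provable, against consistency. If some $j$ has $f(e,i,j)=0$, then either some $c<j$ codes a refutation of $\rho$, or $I\Sigma_1$ refutes $\rho$. So $\rho_{e,i}$ is refutable in RGA exactly when $\exists j\,f(e,i,j)=0$.

Let $I_e$ be the ideal generated by $\rho_{e,0},\rho_{e,1},\dots$. The proof of Theorem 6.1 effectively gives a sentence $a_e$ with value $(I_e,\mathbf 0)$. Then $a_e\cong\bot$ exactly when $e\in E$.

The sentences $\rho_{e,i}$ also show that refutability of $\Sigma$ sentences is undecidable. An r.e. equivalence relation with finitely many classes is decidable, so $\mathbb L$ is infinite. Hence so is $\mathbb D$. ∎

### 6.2 The Familiar Gaps

**Theorem 6.3** (the paradoxes). $L\cong T\cong\bot$.

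*Proof.* Two uses of Theorem 4.2 give $L\cong\neg L$. By conversion, each of $\neg L$ and $\neg\neg L$ entails both $L$ and $\neg L$. So the sentence $\neg L$ has value $(\mathbf 0,\mathbf 0)$, and $L\cong\bot$.

For the Truthteller, note that $T\leadsto\mathrm{id}\,T\leadsto T$. Call a configuration *circular* if it has the form $T\,\vec w$ or $\mathrm{id}\,T\,\vec w$. We show that no table lists a circular configuration, using (T2) with the decidable predicate "$t$ is not circular".

Each site of a circular configuration outside $\vec w$ is an abstraction or is circular, so it is not replaced. The clause used is therefore the $\beta$ clause, whose premise is circular. This contradicts the induction hypothesis.

Now run the proof in Section 4.1 with $a\equiv T$ and $b\equiv\bot$. All sites of $T$ are abstractions, so $T$ is the only variant. Step 3 cannot occur, since it would list $\mathrm{id}\,T\,\vec w'$. Hence $T\lesssim\bot$, and Corollary 4.3 gives the converse. ∎

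**Theorem 6.4** (the consistency sentence). *With the standard proof predicate, $|\mathrm{Con}|=\mathbf 0$. Consequently*

$$\mathrm{Con}\cong\mathrm{Con}\land\neg\mathrm{Con},\qquad\mathrm{Con}\lor L\cong L,\qquad\mathrm{Con}\not\cong L .$$

*Proof.* Let $\sigma\in|\mathrm{Con}|$. Choose a $\Sigma$ sentence $\rho$ that is equivalent in $I\Sigma_1$ to "$\sigma$ holds, and RGA derives $\rho\vdash0=1$". Then $\rho\vdash\mathrm{Con}$.

Computations of primitive recursive functions translate primitive recursively into derivations from their defining equations. So $I\Sigma_1$ proves that if $\rho$ holds, RGA derives $\rho$. Together with the second conjunct of $\rho$, this gives $\rho\vdash\mathrm{Inc}$.

Hence $\rho\vdash0=1$. The second conjunct of $\rho$ is therefore true, and so provable. Thus $\sigma\vdash\rho$, and $\sigma$ is refutable.

By Theorem 4.4, both $\mathrm{Con}$ and $\mathrm{Con}\land\neg\mathrm{Con}$ have value $(\mathbf 0,|\mathrm{Inc}|)$, while $\mathrm{Con}\lor L$ has value $(\mathbf 0,\mathbf 0)$. Finally $|\mathrm{Inc}|\ne\mathbf 0$, since otherwise (1) would make $0=0$ a ground for $\mathrm{Con}$. ∎

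Gödel's second theorem says that $\mathrm{Con}$ is not grounded-true. Theorem 6.4 says more: no grounded truth is lost when occurrences of $\mathrm{Con}$ are replaced by the contradiction $\mathrm{Con}\land\neg\mathrm{Con}$.

## 7 Related Work

### 7.1 Contextual Equivalence

The pattern of a context lemma, full abstraction and definability comes from Milner [12] and Plotkin [14]. Corollary 4.3 is a counterpart of the genericity lemma of the $\lambda$-calculus [3, §14.3]. The usual proofs of such results inspect a finite computation. In RGA one evaluation step may consume a proof by induction, and that proof has to be rebuilt. Tables serve this purpose.

Wand [17] shows that a reflective calculus able to inspect source code has a trivial contextual equivalence. Reflection through provability retains many more equations. Gustavsson and Sands [7] study program transformations when space is made observable by design. In RGA it becomes observable through the quantifier.

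### 7.2 Fixed Points and Realizability

The clauses of Section 3 are a size-bounded form of the $\omega$-semantics of [5], which follows Kripke [10]. Intuitionistic theories of strictly positive fixed points have been studied by Buchholz [4], Arai [2], and Granberg Olsson and Leigh [6], with conservativity as the aim. Appendix B uses Kleene's realizability [9]. It also uses the familiar device of conjoining the desired conclusion to a recursive definition, as in Aczel's slash [1].

Sterling and Ye [16] study the classifying topos of the $\Sigma_1$ fragment of $I\Sigma_1$. Ideals of $\Sigma_1$ formulas are the natural truth values in that setting, and the clauses of Theorem 4.4 are the usual sheaf-semantic ones. What is shown here is that RGA's own derivability obeys those clauses, and that its contexts observe exactly these values. Forming a Kleene algebra from disjoint pairs goes back to Kalman [8].

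### 7.3 Partial Conservativity

In a classical theory, a sentence has only refutable grounds exactly when its negation is $\Pi_1$-conservative. Several ingredients of Section 6 accordingly have classical ancestors, surveyed by Lindström [11]. The equation $|\mathrm{Con}|=\mathbf 0$ adapts Kreisel's observation that $\neg\mathrm{Con}$ is $\Pi_1$-conservative. Lindström compresses r.e. sets of sentences into single sentences up to partial conservativity, using self-reference where Theorem 6.1 uses a space leak. The $\Pi^0_2$-completeness of partial conservativity is due to Solovay, with extensions by Hájek and Lindström. The context lemma is what turns facts of this kind into equivalences between RGA programs.

## 8 Conclusion

An RGA context can observe which $\Sigma_1$ hypotheses would prove a sentence and which would refute it. It can observe nothing else about the sentence, and every disjoint pair of r.e. ideals of such hypotheses occurs. The single gap of three-valued semantics thus splits into infinitely many, with the Liar and the Truthteller at the bottom.

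This paper does not classify function terms. The closed abstractions $d_y$ and $d_{\mathrm{id}\,y}$ are $\beta$-equal but not interchangeable, so no model that validates $\beta$-conversion can determine grounded truth. Finding a fully abstract model of all RGA terms remains open. So does the question whether the context lemma survives when full $\beta$-conversion is added to the rules.

## Appendix A. Bounded Soundness in Detail

We reason in $\mathsf B_K$, about terms of size at most $K$. "Value" means $X$-value, and $\sim$ means $\sim_X$. Each lemma is a finite family of sequents indexed by shapes, so inductions on size take place in the metatheory. Since $t\sim t$, the predicate $X$ is closed under the clauses.

### A.1 Congruence, Inversion and Head Steps

Write $t\approx t'$ if $t\sim t'$, or if $t$ and $t'$ are configurations with a common value. Extend both relations to subterms lying under binders. Then $t\sim t'$ holds exactly when the roots agree and the immediate subterms are related by $\approx$.

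**Lemma A.1** (congruence). *The relation $\approx$ is an equivalence, and related configurations have the same values.*

*Proof.* Reflexivity and symmetry are clear. We prove three statements by induction on the size of $t'$.

1. If $t\sim t'\sim t''$, then $t\sim t''$. This follows from statement 3 for the immediate subterms.
2. If $t\sim t'$ and $X(t',n)$, then $X(t,n)$. Unfolding $X(t',n)$ gives $t'\sim t''$ and a clause for $t''$. By statement 1, $t\sim t''$, so $\Phi_K(X)(t,n)$.
3. If $t\approx t'\approx t''$, then $t\approx t''$. Two $\sim$-links compose by statement 1. Two common-value links compose by uniqueness of values. In the mixed case, statement 2 carries the value across the $\sim$-link.

The claim about values follows from statement 2 and uniqueness. ∎

Structural induction also shows that $s(v)\approx s'(v)$ and $u\approx u'$ imply $s(u)\approx s'(u')$ for a bound variable $v$. Indeed, subterms related by a common value do not contain $v$.

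**Lemma A.2** (inversion). *Parameters, abstractions, $\bot$, $\mathcal A$, $\mathcal R$, $\mathcal Rg$ and $\mathcal Rgh$ have no value. Suppose $X(t,n)$, where $t$ is a literal, $0$, a successor, an equation, a negation, a disjunction or $\mathcal Au$. Then a clause concludes $t\Downarrow n$ itself from premises in $X$.*

*Proof.* Unfold $X(t,n)$ to obtain $t\sim t'$ and a clause for $t'$. The root of $t'$ is that of $t$. This excludes the first five kinds of term. In turn, then, the function parts of $\mathcal Rg$, $\mathcal Rgh$ and $\mathcal Au$ cannot be replaced. So no clause is available for $\mathcal Rg$ or $\mathcal Rgh$.

In the remaining cases, the premises for $t'$ are $\approx$-related to the corresponding premises for $t$, which are no larger than $t$. Apply Lemma A.1. ∎

**Lemma A.3** (head steps). *If $t\leadsto s$ and both have size at most $K$, then $t$ and $s$ have the same values.*

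*Proof.* The clauses give $X(\bar k,k)$, so $\bar k\approx[k]$. Any numeral occurring in $t$ has $k<K$. Thus a value of $s$ is a value of $t$, by Lemma A.1 and the appropriate clause.

For the converse, write $t=r\,w_1\cdots w_l$ and $s=r'w_1\cdots w_l$, where $r$ is the redex, and use induction on $l$. Unfold $X(t,n)$ to obtain $t\sim t'$ and a clause for $t'$.

Suppose a prefix $r\,w_1\cdots w_i$ with $i<l$ is replaced. It has a value, which $r'w_1\cdots w_i$ shares by the induction hypothesis. Then $s\sim t$, so $X(s,n)$.

Otherwise no prefix is replaced, because the proper prefixes of $r$ have no value by Lemma A.2. So $t'$ has the same kind of head as $t$, with $\approx$-related components. If $r$ is a $\beta$-redex, the clause is the $\beta$ clause. If $r$ is a recursor redex, the third argument of $\mathcal R$ in $t'$ has the value of the numeral in $r$. By uniqueness, this determines the clause and its $k$. In both cases the premise that supplies the value $n$ is $\approx$-related to $s$. ∎

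### A.2 The Main Induction

*Proof of Theorem 3.2.* The substitution rule can be eliminated. Head steps and all other rules are stable under substitution after renaming eigenvariables, so substitutions can be pushed to the leaves.

Take a derivation tree without that rule, whose eigenvariables differ from the parameters. Treat every free variable other than a parameter as numeric. Let $K$ bound the sizes of all terms in the tree.

Say that $c$ *holds* if $X(\langle c\rangle,1)$. We show for each judgment in the tree that its conclusion holds whenever its hypotheses do. By Lemma A.2 and the clauses:

- $\neg a$ holds iff $\langle a\rangle$ has value $0$;
- $a=b$ holds iff the two sides have a common value, and $a\ne b$ holds iff they have distinct values;
- $a\ \mathsf N$ holds iff $\langle a\rangle$ has a value;
- $\langle\mathbf Sa\rangle$ has value $n$ iff $n>0$ and $\langle a\rangle$ has value $n-1$;
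- $a\lor b$ holds iff a disjunct holds, and $\neg(a\lor b)$ holds iff $\neg a$ and $\neg b$ hold.

The structural rules are immediate. These equivalences, uniqueness of values, and the absence of a value for $\bot$ verify the logic, equality and number rules other than substitutivity and induction. The remaining cases are as follows.

*Substitutivity.* If $a=b$ holds, then $\langle p(a)\rangle\approx\langle p(b)\rangle$. Apply Lemma A.1.

*Induction.* We have $0\approx[0]$ and $\mathbf S[k]\approx[k+1]$. So the premises and Lemma A.1 give the base and step of an induction in $\mathsf P$, which shows that $c([k])$ holds for all $k$. The last premise gives $\langle a\rangle\approx[k]$ for some $k$, so $c(a)$ holds.

*Conversion.* All forms follow from Lemma A.3.

*Unfolding.* Let $\langle m\rangle$ have value $k$. Replace it by $[k]$ in the second premise, apply the last clause with $\vec w$ empty, and replace $[k+1]$ by $\langle\mathbf Sm\rangle$. Putting literals for subterms does not increase size.

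*Quantifier.* The two introduction rules use the two clauses for $\mathcal A$, and the two elimination rules use Lemma A.2. A premise $a\ \mathsf N$ allows $\langle a\rangle$ to be exchanged with a literal. Eigenvariables are handled by $\forall$-introduction and $\exists$-elimination in $\mathsf P$.

It remains to show that the hypotheses of the final judgment hold, given $\sigma$. Each hypothesis $x\ \mathsf N$ holds outright. For each function symbol $f$ and all large $K$, we have

$$X(\langle f(\vec x)\rangle,f(\vec x)).$$

This follows by induction on the definition of $f$. The initial functions use the clauses, and composition uses Lemma A.1. Primitive recursion uses induction in $\mathsf P$, with the recursor clauses for empty $\vec w$, the $\beta$ clause and Lemma A.1.

Induction on the $\Sigma$ formula $\sigma$, using the clauses, now gives $\sigma\vdash X(\langle\sigma\rangle,1)$ for large $K$. ∎

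## Appendix B. Table Extraction in Detail

Write $q$ for a claim $(t,n)$, and $\Phi(q)$ for the formula $\Phi_K(X)(q)$.

### B.1 Realizability

Let $e_0,e_1$ be the projections of a primitive recursive pairing, and let $\{e\}(x)\simeq d$ be the $\Sigma$ formula for Kleene application. Given a predicate $Z(e,q)$, define positive formulas $e\mathrel{\mathbf r}\varphi$. An arithmetical atom is its own translation, and

$$\begin{aligned}
e\mathrel{\mathbf r}X(q)&\equiv Z(e,q),\\
e\mathrel{\mathbf r}(\varphi\land\psi)&\equiv e_0\mathrel{\mathbf r}\varphi\ \land\ e_1\mathrel{\mathbf r}\psi,\\
e\mathrel{\mathbf r}(\varphi\lor\psi)&\equiv(e_0=0\land e_1\mathrel{\mathbf r}\varphi)\lor(e_0\ne0\land e_1\mathrel{\mathbf r}\psi),\\
e\mathrel{\mathbf r}\exists x.\varphi(x)&\equiv e_1\mathrel{\mathbf r}\varphi(e_0),\\
e\mathrel{\mathbf r}\forall x.\varphi(x)&\equiv\forall x.\exists d.\ \{e\}(x)\simeq d\land d\mathrel{\mathbf r}\varphi(x).
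\end{aligned}$$

Call an RGA term $Z$ *adequate* if $Z(e,q)\dashv\vdash e\mathrel{\mathbf r}\Phi(q)$ and $Z(e,q)\vdash V(q)$.

**Lemma B.1.** *Suppose $\mathsf B_K$ derives $\sigma\vdash\varphi$, with $\sigma$ a $\Sigma$ formula and free variables $\vec x$. There is a single index $g$ such that, for every adequate $Z$, RGA derives*
$$\sigma\vdash\exists e.\ \{g\}(\vec x)\simeq e\land e\mathrel{\mathbf r}\varphi .$$

*Proof.* By induction on derivations, each sequent has an index that computes a realizer of its conclusion from its free variables and realizers of its hypotheses. The logical rules use pairing, cases, composition and the s-m-n theorem, as in [9]. The required facts about these operations are sequents of $\Sigma$ formulas provable in $I\Sigma_1$.

For induction, let $h(y)$ iterate the index for the step $y$ times, starting from the realizer of the base. Verify it by induction on the positive formula $\exists e.\,h(y)\simeq e\land e\mathrel{\mathbf r}\psi(y)$.

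For a $\Sigma$ formula $\tau$, the formula $e\mathrel{\mathbf r}\tau$ is quantifier-free and entails $\tau$. Moreover, $I\Sigma_1$ proves that a search finds a realizer if $\tau$ holds. This handles the axioms of $\mathsf P$ and supplies a realizer of $\sigma$.

The identity realizes the two fixed-point axioms. The uniqueness axiom follows from $Z\vdash V$ and Lemma 3.1. No index chosen depends on $Z$. ∎

### B.2 The Claims a Realizer Uses

Define a $\Sigma$ formula $U_\varphi(e;e',q)$, read "$e$, as a realizer of $\varphi$, uses $(e',q)$".

- For an arithmetical atom, $e$ uses nothing.
- For $X(q)$, it uses just $(e,q)$.
- For a conjunction, it uses whatever either component uses.
- For a disjunction or an existential formula, it uses whatever $e_1$ uses for the selected disjunct or instance.
- For $\forall x.\psi$, it uses whatever $d$ uses for $\psi(x)$, for some $x,d$ with $\{e\}(x)\simeq d$.

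For any terms $Z$ and $Y$, induction on $\varphi$ gives

$$e\mathrel{\mathbf r}\varphi,\ \ U_\varphi(e;e',q)\ \vdash\ Z(e',q),\tag{3}$$

$$e\mathrel{\mathbf r}\varphi,\ \ \forall e'.\forall q.\,\bigl(U_\varphi(e;e',q)\Rightarrow Y(q)\bigr)\ \vdash\ \varphi(Y).\tag{4}$$

The universal case of (3) uses the uniqueness of $\{e\}(x)$.

### B.3 The Table

*Proof of Theorem 3.4.* Take $g$ from Lemma B.1. Call $(e',q)$ *initial* if

$$\exists\vec x.\exists e.\ \sigma(\vec x)\land\{g\}(\vec x)\simeq e\land U_\varphi(e;e',q).$$

Call $(e',q')$ a *child* of $(e,q)$ if $U_{\Phi(q)}(e;e',q')$. Let $\mathrm{Rch}(e,q)$ say that a finite sequence of child steps leads from an initial pair to $(e,q)$. Coding the witnesses along with the sequence makes this a $\Sigma$ formula. Put

$$W(q)\equiv\exists e.\,\mathrm{Rch}(e,q).$$

These definitions do not mention $Z$, so a different $Z$ may be chosen for each use of (T2).

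Suppose $W(q),\ \Phi_K(W\land Q)(q)\vdash Q(q)$. By Lemma 2.2, choose $Z$ with

$$Z(e,q)\ \dashv\vdash\ e\mathrel{\mathbf r}\Phi(q)\ \land\ V(q)\ \land\ \bigl(\mathrm{Rch}(e,q)\Rightarrow Q(q)\bigr).$$

We claim that the first conjunct entails the other two. Assume it. By (3), every child of $(e,q)$ satisfies $Z$, so its claim satisfies $V$. Then (4) gives $\Phi_K(V)(q)$, and Lemma 3.1 gives $V(q)$.

If also $\mathrm{Rch}(e,q)$, then every child is reachable and satisfies $Z$, so its claim satisfies $W\land Q$. Now (4) gives $\Phi_K(W\land Q)(q)$. Since $W(q)$ holds, $Q(q)$ follows. This proves the claim, so $Z$ is adequate.

By Lemma B.1 and (3), initial pairs satisfy $Z$. By (3) again, $Z$ passes from a pair to its children. Induction on the length of the sequence gives

$$\mathrm{Rch}(e,q)\vdash Z(e,q).$$

The third conjunct of $Z$ now yields $W(q)\vdash Q(q)$. This is (T2).

Finally, take $Q$ to be $0=0$, with its corresponding $Z$. If $\mathrm{Rch}(e,q)$, then $e\mathrel{\mathbf r}\Phi(q)$ and all children of $(e,q)$ are reachable. So (4) gives $\Phi_K(W)(q)$, which is (T1). Likewise, under $\sigma$, Lemma B.1 gives a realizer of $\varphi$ that uses only initial pairs. So (4) gives $\sigma\vdash\varphi(W)$. ∎
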